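# Integrality gaps of models with unconstrained patterns for the two-dimensional two-staged knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a linear programming (LP) bound for the two-dimensional two-staged knapsack problem can exceed the optimum when the cutting patterns ignore the demands. Items are not rotated, first-stage cuts are horizontal, and trimming is allowed. We prove that an LP with only two constraints besides the demand bounds is within a factor 3 of the optimum. One constraint limits the total area, and the other limits the total height of the items wider than half the plate. It follows that the strip packing and staged pattern models with unconstrained width patterns have integrality gap exactly 3. The same holds for models of arc-flow and one-cut type that retain all unconstrained two-staged patterns. No inequalities valid for all such patterns can lower this factor. Moreover, a single inequality reduces the integrality gap of the level packing model from at least 4 to exactly 3.

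**Keywords** Two-dimensional two-staged knapsack problem · Integrality gap · Unconstrained patterns · Level packing model · Arc-flow model · One-cut model

## 1 Introduction

In the two-dimensional two-staged knapsack problem (2DK), a plate of width $W$ and height $H$ is divided into strips by horizontal cuts. The strips are then divided into items by vertical cuts, followed by trimming where needed. An item of type $i\in M=\{1,\dots,m\}$ has width $w_i\le W$, height $h_i\le H$ and profit $p_i>0$. Items cannot be rotated, and at most $d_i$ items of type $i$ may be cut. We denote the maximum total profit by $z^*$.

Lodi and Monaci [11] formulated the 2DK by the level packing model and by the strip packing model, which uses the width patterns of Gilmore and Gomory [7]. Kang et al. [9] added the staged pattern model, which also uses height patterns, and proved tight ratios between the LP-relaxation bounds of the two pattern-based models and a strengthened level packing model. Their Example 3 shows that the bound of the level packing model can approach $4z^*$.

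In the staged pattern model, width patterns respect the demands, whereas height patterns do not. The model remains valid if the width patterns ignore the demands too. Such *unconstrained* patterns also underlie the arc-flow model [12] and the one-cut model [14] for two-staged cutting stock, and the models of Furini et al. [6] and Becker et al. [1] for unstaged guillotine cutting. Kwon et al. [10] compared models for the cutting stock problem with one another, and Kang et al. [9] suggested a similar comparison for the 2DK. Our question is different: *how much can an LP bound overestimate $z^*$ if its patterns know nothing about the demands?* We have not found this question in the literature; see [8, 13] for surveys of upper bounds.

The closest result is due to Caprara and Monaci [3]. For the two-dimensional knapsack problem without restrictions on the cuts, they proved that the *integer* knapsack problem with areas as weights has worst-case ratio 3. This does not extend to its LP-relaxation, whose ratio approaches 4 on the example of [9]. The 2DK also has a polynomial-time approximation scheme [2], but that gives no guarantee for the LP bounds considered here.

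Our contributions are the following.

- We prove that the area inequality and one further classical inequality give an LP bound of at most $3z^*$.
- We deduce that the pattern-based models with unconstrained patterns have integrality gap exactly 3, as do the cut-based models that retain all unconstrained two-staged patterns. In the worst case, the two inequalities are as strong as the whole convex hull of these patterns.
- We show that the level packing model has integrality gap exactly 3 once the second inequality is added.

As in [3], we compare a bound with three packings. Our area estimates are of the kind introduced by Coffman et al. [4]. To handle fractional solutions, we let the three packings share items, so that the repeated items pay for the capacity left unused by the integral part of the solution.

Section 2 presents the models. Section 3 proves the upper bound and gives tight examples, and Sect. 4 concludes.

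## 2 Integer programming models for the 2DK

We assume $h_1\ge\dots\ge h_m$. An item is *wide* if its width exceeds $W/2$, and *narrow* otherwise. In every model, $\xi_i$ denotes the number of items of type $i$ that are cut, and the objective is to maximize $\sum_i p_i\xi_i$. We write $z_{\rm LP}^{\rm model}$ for the LP-relaxation bound. The *integrality gap* of a model is the supremum, over all instances, of this bound divided by the integer optimum of the model.

No two wide items can lie side by side. Hence every placement of items in the plate satisfies

$$\sum_{i\in M}w_ih_i\,\xi_i\le WH, \tag{1}$$

$$\sum_{i\in M:\;w_i>W/2}h_i\,\xi_i\le H. \tag{2}$$

Both are standard inequalities obtained from dual feasible functions [5]. Let $z_{\rm LP}^{\rm AW}$ be the maximum of $\sum_ip_i\xi_i$ subject to (1), (2) and $\boldsymbol 0\le\boldsymbol\xi\le\boldsymbol d$.

### 2.1 Level packing model

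Replace each type by $d_i$ distinct items, and number all $n=\sum_i d_i$ items by nonincreasing height. The level packing model LM [11] has binary variables $x_{jk}$ for $j\ge k$, indicating that item $j$ lies in the strip whose first item is $k$. Its constraints are

$$\xi_j=\sum_{k\le j}x_{jk}\le1\ \ \forall j,\qquad \sum_{j\ge k}w_jx_{jk}\le Wx_{kk}\ \ \forall k,\qquad \sum_kh_kx_{kk}\le H.$$

The model ML of [9] also contains the inequalities $x_{jk}\le x_{kk}$. We denote by LM$^+$ and ML$^+$ the models obtained by adding (2).

### 2.2 Pattern-based models

An *unconstrained width pattern* is a nonzero $\boldsymbol a\in\mathbb Z_+^m$ with $\sum_iw_ia_i\le W$. Let $\iota(\boldsymbol a)$ be the first index in its support. The model PU has a variable $x_{\boldsymbol a}\in\mathbb Z_+$ for each such pattern, and the constraints

$$\boldsymbol\xi=\sum_{\boldsymbol a}x_{\boldsymbol a}\,\boldsymbol a\le\boldsymbol d,\qquad \sum_{\boldsymbol a}h_{\iota(\boldsymbol a)}x_{\boldsymbol a}\le H.$$

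The model SU has, in addition, a binary variable $y_{\boldsymbol b}$ for each nonzero $\boldsymbol b\in\mathbb Z_+^m$ with $\sum_ih_ib_i\le H$. It replaces the height constraint by

$$\sum_{\boldsymbol a:\;\iota(\boldsymbol a)=i}x_{\boldsymbol a}\le\sum_{\boldsymbol b}b_iy_{\boldsymbol b}\ \ \forall i\in M,\qquad\sum_{\boldsymbol b}y_{\boldsymbol b}\le1.$$

Restricting the width patterns to $\boldsymbol a\le\boldsymbol d$ turns PU and SU into the strip packing model PM and the staged pattern model SM studied in [9].

### 2.3 Cut-based models

A *cut-based model* specifies, for each instance, a finite list of rectangular *pieces* $0,1,2,\dots$ and a finite set of *operations*. Piece $0$ is the plate, every piece fits in the plate, and different pieces may have the same dimensions. An operation $o$ consumes one piece. It yields $n_{lo}$ copies of each later piece $l$ and $n'_{io}$ items of each type $i$, all placed without overlap in the consumed piece. The variables $y_o\in\mathbb Z_+$ satisfy

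$$\sum_{o\text{ consumes }l}y_o\le \mathbb 1[l=0]+\sum_on_{lo}y_o\ \ \forall l,\qquad \xi_i=\sum_on'_{io}y_o\le d_i\ \ \forall i. \tag{3}$$

We call the model *complete* if its operations can produce the items of every two-staged cutting of the plate, whether or not they respect the demands. Its integer optimum is then at least $z^*$.

The knapsack versions of the arc-flow and one-cut models have the form (3). In the former, a node represents the uncut remainder of the plate or of a strip. The models of [1, 6] have this form too. Any preprocessing of these models is allowed below, provided that it preserves completeness.

**Proposition 1** *For LM$^+$, ML$^+$, PU, SU and every cut-based model, $z_{\rm LP}^{\rm model}\le z_{\rm LP}^{\rm AW}$.*

**Proof** In LM, we have $\sum_jw_jh_j\xi_j\le\sum_kh_k\sum_{j\ge k}w_jx_{jk}\le WH$, which is (1). This settles LM$^+$ and ML$^+$.

A width pattern $\boldsymbol a$ has area at most $Wh_{\iota(\boldsymbol a)}$ and contains at most one wide item. Thus the height constraint of PU implies (1) and (2). That constraint also holds in SU, as is seen by multiplying the $i$th linking constraint by $h_i$ and summing.

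In a cut-based model, weight each piece and item by its area. No operation yields more weight than it consumes, so the weighted sum of the first constraints in (3) gives (1). For (2), give each rectangle wider than $W/2$ its height as weight, and give the others weight zero. □

## 3 Integrality gaps of integer programming models

We now prove that $z_{\rm LP}^{\rm AW}\le3z^*$. Up to Proposition 10, we scale the plate to $W=H=1$ and treat all copies as distinct items with unit demand.

For a set $Y$ of items, let $w(Y)$ and $A(Y)$ be its total width and area, and let $B(Y)$ be the total height of its wide items. We write $Y+j$ and $Y-j$ for adding and removing an item. We use the following terms.

- A *strip* is a set of total width at most 1. Its height is that of its tallest item.
- A set *fits in height $r$* if it is a union of strips of total height at most $r$. A *packing* is a set that fits in height 1, and a *2-packable* set is a union of two packings. These properties pass to subsets.
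- A *stack* is a set $D$ of wide items with $B(D)\le1$. Its *room* is $r(D)=1-B(D)$.
- Three packings *cover* every subset of their union. They form a *rich triple* if their areas sum to at least 1. An item may occur in several of them, and is then counted each time.

Every stack satisfies

$$A(D)\ge(1-r(D))/2. \tag{4}$$

The proof follows the solution of a Lagrangian relaxation until it ceases to be 2-packable, and constructs a rich triple at that point. Propositions 2–5 supply the packing tools, and Propositions 6–9 construct the triple.

We use the first-fit decreasing height algorithm (FFDH) [4]. It takes the items of $Y$ by nonincreasing height, with ties broken by index, and puts each into the first strip with enough free width. Let $Y_1,Y_2,\dots$ be the resulting strips, and let $\eta_k(Y)$ be the height of $Y_k$, or zero if $Y_k$ is empty. Put $\rho(Y)=\sum_{k\ge2}\eta_k(Y)$. Since $Y_1$ can occupy a plate of its own, for any stack $D$ disjoint from $Y$,

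$$Y\cup D\text{ is not 2-packable}\ \Longrightarrow\ \rho(Y)>r(D). \tag{5}$$

Let $\omega_Y(s)$ be the total width of the items of $Y$ taller than $s$, and let $t_k(Y)=\min\{s\ge0:\omega_Y(s)\le k/2\}$. Then $\omega_Y(s)>k/2$ exactly when $s<t_k(Y)$, so

$$A(Y)=\int_0^1\omega_Y(s)\,ds\ge\frac12\sum_{k\ge1}t_k(Y). \tag{6}$$

If $w(U)>1$ and all items of $U$ have height at least $\theta$, the same integral gives

$$A(U)\ge\frac{t_1(U)+t_2(U)}2+\theta\,(w(U)-1). \tag{7}$$

We omit the argument of $\eta_k$, $\rho$ and $t_k$ when it is clear.

**Proposition 2** *The following statements hold.*

(a) *$\eta_k(Y)\le t_k(Y)$ for $k\ge2$, and $A(Y)\ge(\rho(Y)+\eta_2(Y))/2$.*

(b) *If $v\in Y$ is narrow, then $A(Y-v)\ge\rho(Y)/2$.*

(c) *If all items of $Y$ are narrow, then $A(Y_2)\ge\eta_3(Y)/2$.*

(d) *Let $R,R'\ge0$. Strips of heights $g_1\ge g_2\ge\cdots$ can be split into two groups of total heights at most $R$ and $R'$ if $g_1\le\max\{R,R'\}$ and $g_2+\sum_kg_k\le R+R'$. In particular, a set $L$ with item heights at most $\theta\le\max\{R,R'\}$ can be split into sets that fit in heights $R$ and $R'$ if $\theta+2A(L)\le R+R'$.*

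**Proof** Let $k\ge2$ and $s<\eta_k$. For $i<l\le k$, the first item of $Y_l$ did not fit in $Y_i$, so $\omega_{Y_i}(s)+\omega_{Y_l}(s)>1$. Summing over all pairs gives $\omega_Y(s)>k/2$. Hence $\eta_k\le t_k$, and (a) follows from (6) and $t_1\ge t_2$.

Likewise, $\omega_{Y-v}(s)>(k-1)/2$. Thus $t_{k-1}(Y-v)\ge\eta_k(Y)$, and (6) gives (b). For (c), the first item of $Y_3$ is narrow and did not fit in $Y_2$, so $\omega_{Y_2}(s)>1/2$ for $s<\eta_3$.

For (d), place the strips in order wherever they fit. The first one fits. If strip $k\ge2$ does not, then $\sum_{i<k}g_i>R+R'-2g_k$, contrary to the assumption. For the last statement, use the FFDH strips of $L$, which satisfy $\eta_2+\sum_k\eta_k\le\theta+2A(L)$ by (a). □

The next proposition gains area by repeating items.

**Proposition 3** *Let $U$ contain at most one wide item, let its items have height at least $\theta$, and let $w(U)>3/2$. Suppose that $w(U)<2$ or that FFDH packs $U$ into three strips. Then $U$ is the union of three strips whose areas sum to at least $(t_1+t_2)/2+\theta$, where the second has height at most $t_1$ and the third has height at most $t_2$.*

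**Proof** Every repeated item has height at least $\theta$. By (7), it suffices to find strips with the required heights whose widths sum to at least 2. If $w(U)\ge2$, take the FFDH strips.

Otherwise let $X=U_1$ and $Z=U\setminus X$. Every item of $Z$ has height at most $\eta_2\le t_2$ and width greater than $1-w(X)$. If $w(Z)\le1$, take $(X,Z,Z)$, whose total width is at least $2w(U)-1>2$.

Now let $w(Z)>1$. For every $j\in Z$, we have $w(Z-j)=w(U)-w(X)-w_j<1$. If $|Z|\ge3$, take $(X,Z-j,Z-j')$ for distinct $j,j'\in Z$. Some item $k\in Z$ is repeated, so the total width is at least $w(X)+w_k+w(Z)>2$.

It remains to consider $Z=\{u,j\}$, where $u$ is wide. Then $j$ and all items of $X$ are narrow, and $w(X)>1-w_j\ge1/2$. Apply FFDH to $X$ with strip width $1/2$, and call the resulting groups $X^1,X^2,\dots$. There are at least two, and the items outside $X^1$ have height at most $t_1$.

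If there are exactly two groups, take $(X^1+j,\,X^2+j,\,\{u\})$. The total width is $(w(X)+w_j)+w(Z)>2$. If there are more, any two groups together are wider than $1/2$. Hence $w(X)>3/4$, and $w(X^l)>1/4$ for some $l\in\{2,3\}$. Then $(X,\,X^l+j,\,\{u\})$ has total width greater than 2. □

A *full $(r,r')$-cover* of $Y$ consists of a strip, a set that fits in height $r$, and a set that fits in height $r'$, whose union is $Y$ and whose areas sum to at least $(r+r')/2$. By (4), adding stacks disjoint from $Y$ with rooms $r$ and $r'$ turns a full cover into a rich triple.

**Proposition 4** *Let $Y$ contain at most one wide item, and let $r,r'\ge0$ satisfy $A(Y)<(r+r')/2$. Then $Y$ has a full $(r,r')$-cover under either of the following conditions:*

(a) *$\rho(Y)>\max\{r,r'\}$, and all items from the first item of $Y_3$ onward in the FFDH order are narrow;*

(b) *$t_2(Y)+t_3(Y)>\max\{r,r'\}$.*

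**Proof** Assume $r\ge r'$. Under either condition, $\sum_{k\ge2}t_k>r$. By (6), $A(Y)>(t_1+r)/2$, so $t_1<r'$. Define the positive numbers

$$R=r-t_1,\qquad R'=r'-t_2,\qquad\mu=(R+R')/2.$$

Then $(r+r')/2=(t_1+t_2)/2+\mu$, and $R$, $R'$ and $\mu$ are all at most $r-t_2$. We split $Y$ into a set $U$, to which Proposition 3 is applied, and a set $L$, which is placed in the remaining heights $R$ and $R'$.

*Case 1: $t_3>\mu$.* Let $U$ consist of the items taller than $\mu$, and let $L=Y\setminus U$. Then $w(U)>3/2$, and $U$ has the same $t_1$ and $t_2$ as $Y$. By (7),

$$0\le A(L)<\mu\,(2-w(U))<\mu/2.$$

Thus $w(U)<2$. Proposition 3 with $\theta=\mu$ gives three strips whose areas already sum to at least $(r+r')/2$. Proposition 2(d) with $\theta=\mu$ places $L$.

*Case 2: $t_3\le\mu$.* Then $t_2+t_3\le r$, so (a) holds. Since $\eta_2\le t_1<r<\rho$, the strip $Y_3$ is nonempty. Let $j$ be its first item, and let $\theta=\eta_3\le t_3\le\mu$. Let $U$ consist of the items up to and including $j$ in the FFDH order, and let $L=Y\setminus U$.

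FFDH packs $U$ into three strips, so $w(U)>3/2$, and $U$ again has the same $t_1$ and $t_2$ as $Y$. By (7), $A(L)<\mu-\theta/2$. Proposition 2(d) splits $L$ into sets that fit in heights $R$ and $R'$. Enlarge them to maximal subsets $L^1,L^2$ of $L$ that fit in these heights.

We claim that $A(L^1)\ge(R-\theta)/2$. If some $v\in L$ is missing from $L^1$, maximality gives $\theta+\rho(L^1+v)>R$. Since $v$ is narrow, Proposition 2(b) proves the claim. If $L^1=L$, consider $Y'=Y_3\cup Y_4\cup\cdots$. Its FFDH strips are $Y_3,Y_4,\dots$, and $Y'-j\subseteq L$. Since $j$ is narrow, Proposition 2(b) gives

$$2A(L)\ge\rho(Y)-\eta_2-\theta>r-t_2-\theta\ge R-\theta.$$

In the same way, $A(L^2)\ge(R'-\theta)/2$. Together with the strips of Proposition 3, the total area is at least $(t_1+t_2)/2+\theta+\mu-\theta=(r+r')/2$. □

**Proposition 5** *Let $N$ consist of narrow items, and let $r,r'\ge0$. If $\eta_2(N)\le\max\{r,r'\}<\rho(N)$ and $\rho(N)+\eta_3(N)\le r+r'$, then $N$ has a full $(r,r')$-cover.*

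**Proof** If $A(N)<(r+r')/2$, apply Proposition 4(a). Otherwise take $N_1$ as the strip and distribute $N_2,N_3,\dots$ by Proposition 2(d). □

In Propositions 6–8, $N$ is a set of narrow items, and $\rho$, $\eta_2$ and $\eta_3$ refer to $N$. The triples constructed in Propositions 6–9 use only items that appear in the respective hypotheses. We first treat the situation in which a wide item cannot be added.

**Proposition 6** *Let $D_1,D_2$ be stacks with rooms $r_1,r_2$, such that $N\cup D_1$ is 2-packable and $N\cup D_2$ is not. Let $u\in D_2\setminus D_1$ satisfy both of the following:*

(i) *$h_u>r_1$, or $N\cup(D_1+u)$ is not 2-packable;*

(ii) *$r_1-h_u<\eta_2$, or $r_2\ge\eta_2$.*

*Then a rich triple covers $N\cup D_1\cup D_2$. In particular, this holds whenever $h_u>r_1$.*

**Proof** By (5), $\rho>r_2$, so $A(N)>r_2/2$. If $N\cup(D_1+u)$ is 2-packable, then $B(D_1+u)>1$ by (i). Its two packings and $D_2$ have total area at least $r_2/2+1/2+(1-r_2)/2=1$, as required.

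Otherwise let $Y=N+u$. Applying (5) to $D_1$ and to $D_2-u$ gives $\rho(Y)>\max\{r_1,r_2+h_u\}$. Call the two packings of $N\cup D_1$, together with $D_2$, the *basic triple*. By (4), it is rich unless $A(Y)<(r_1+r_2+h_u)/2$, which we now assume. A full $(r_1,r_2+h_u)$-cover of $Y$ would finish the proof, since we could add $D_1$ and $D_2-u$ to it.

*Case 1: $h_u>\eta_2$.* All items preceding $u$ in the FFDH order of $Y$ go into the first strip. Thus $u$ joins $Y_1$ or opens $Y_2$, and Proposition 4(a) gives the cover.

*Case 2: $h_u\le\eta_2$ and $r_2<\eta_2$.* By (ii), both $r_1$ and $r_2+h_u$ are less than $\eta_2+h_u$. We have $t_2(Y)\ge\eta_2$. Also $t_3(Y)\ge h_u$, because $\omega_Y(s)>1+w_u$ for $s<h_u$. Proposition 4(b) gives the cover.

*Case 3: $h_u\le\eta_2\le r_2$.* If $\rho+\eta_3>r_1+r_2-h_u$, add the strip $N_2$ to $D_2$ in the basic triple. By Proposition 2(a), (c), the total area is then at least

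$$\frac{\rho+\eta_2+\eta_3}2+1-\frac{r_1+r_2}2>1+\frac{\eta_2-h_u}2\ge1.$$

Otherwise $r_1-h_u\ge\rho-r_2>0$. Then $D_1+u$ is a stack, and $\rho>r_1-h_u$ by (5). Proposition 5 gives a full $(r_1-h_u,r_2)$-cover of $N$, to which we add $D_1+u$ and $D_2$. □

The next two propositions treat a narrow item that cannot be added.

**Proposition 7** *Let $v\in N$, and let $D_1,D_2$ be stacks with rooms $r_1,r_2$, where $r_2\ge\eta_2$. Suppose that $(N-v)\cup D_1$ is 2-packable, while $N\cup D_1$ and $N\cup D_2$ are not. Then a rich triple covers $(N-v)\cup D_1\cup D_2$.*

**Proof** By (5), $\rho>\max\{r_1,r_2\}$. If $\rho+\eta_3\le r_1+r_2$, apply Proposition 5 and add the two stacks. Otherwise take two packings of $(N-v)\cup D_1$ and the packing $D_2\cup N_2$. By Proposition 2(b), (c), their total area is at least $(\rho+\eta_3)/2+1-(r_1+r_2)/2>1$. □

**Proposition 8** *Let $v\in N$, and let $D$ be a stack such that $(N-v)\cup D$ is 2-packable. Let $f\notin D$ be a wide item with $h_f>r(D)$. If $\eta_2>\max\{r(D),1-h_f\}$, then a rich triple covers $(N-v)\cup(D+f)$.*

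**Proof** Write $N'=N-v$ and $r=r(D)$. Since $A(N)\ge\eta_2$,

$$A(N\cup(D+f))\ge\eta_2+\frac{1-r}2+\frac{h_f}2>1. \tag{8}$$

Thus any triple that covers $N\cup(D+f)$ is rich.

Let $D'$ be a maximal stack with $f\in D'\subseteq D+f$, and let $r'=r(D')\le1-h_f$. Since $D+f$ is not a stack, there is an item $u\in D\setminus D'$, and $h_u>r'$. We may assume that

$$A(N')+A(D)+A(D')<1, \tag{9}$$

since otherwise two packings of $N'\cup D$ form a rich triple with $D'$.

Put $t=t_1(N')$ and $\delta=r+r'-t$. As in the proof of Proposition 2(b), $t\ge\eta_2>\max\{r,r'\}$. Hence $\delta<r'<h_u$ and $\delta<r<h_f$. Also $\delta>0$, by (4), (9) and $A(N')\ge t/2$.

Let $U$ consist of the items of $N'$ taller than $\delta$, let $L=N'\setminus U$, and let $\gamma=2-w(U)-w_u-w_f$. Since $t>\delta$, we have $w(U)>1/2$, so $\gamma<1/2$. Moreover,

$$\begin{aligned}A(U)&\ge\delta\,w(U)+(t-\delta)/2,\\ A(D)&\ge(1-r)/2+\delta\,(w_u-1/2),\\ A(D')&\ge(1-r')/2+\delta\,(w_f-1/2).\end{aligned}$$

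Adding these inequalities gives

$$A(U)+A(D)+A(D')\ge1-\delta\gamma. \tag{10}$$

By (9), $A(L)<\delta\gamma$. In particular, $\gamma>0$, so $U$ is a strip.

Start with the triple $(U,D,D')$. Raise the strip of $u$ in $D$ to height $\max\{h_u,t\}$, and the strip of $f$ in $D'$ to height $\max\{h_f,t\}$. The free heights are then $\min\{r,r+h_u-t\}$ and $\min\{r',r'+h_f-t\}$, and both exceed $\delta$. Since $2A(L)<\delta$, Proposition 2(d) places $L$ in them.

Let $Q$ consist of the items of $U$ taller than $t$, so that $w(Q)\le1/2$. Take the items of $U\setminus Q$ by nonincreasing width, and insert a copy of each into one of the two raised strips, until an item fits in neither. If all items are inserted, replace the first packing by $Q+v$. The resulting triple is rich by (8).

Otherwise let $q$ be the item at which we stop. If $2w_q\le w(U)$, the inserted items have total width greater than

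$$2(1-w_q)-w_u-w_f\ge\gamma.$$

They are taller than $\delta$, so the triple is rich by (10).

Finally, let $2w_q>w(U)$. Then $q$ is the unique widest item of $U$ and was tried first, so $w_q+w_u>1$. Therefore

$$g:=1-w_f-w(U-q)=\gamma+(w_q+w_u-1)$$

satisfies $\gamma<g<1/2$. Let $L^0$ be the longest initial segment of $L$ in the FFDH order with $w(L^0)\le g$, and let $L'=L\setminus L^0$. We have $\omega_L(s)>kg$ whenever $s<\eta_k(L')$. For $k=1$ this follows from the choice of $L^0$, and for $k\ge2$ from Proposition 2(a). Hence

$$g\sum_{k\ge1}\eta_k(L')\le A(L)<\delta g,$$

so $L'$ fits in height $\delta<r$. The three packings $\{q,v\}$, $(U-q+f)\cup L^0$ and $D\cup L'$ cover $N\cup(D+f)$, and are rich by (8). □

We now combine these constructions.

**Proposition 9** *Let $G=N'\cup D$ be 2-packable, where $N'$ consists of narrow items and $D$ is a stack. Let $F=\emptyset$, or let $F=\{f\}$ for a wide item $f\notin D$ with $h_f>r(D)$. A rich triple covers $G\cup F$ under either of the following conditions:*

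(a) *$F=\{f\}$, and $N'\cup D_2$ is not 2-packable for some stack $D_2$ containing $f$;*

(b) *$G+v$ is not 2-packable for some item $v\notin G\cup F$ such that $v$ is narrow or $D+v$ is a stack.*

**Proof** For (a), apply Proposition 6 with $N=N'$, $D_1=D$ and $u=f$. For (b), we distinguish three cases.

*Case 1: $v$ is wide and $F=\emptyset$.* Apply Proposition 6 with $N=N'$, $D_1=D$, $D_2=D+v$ and $u=v$. Condition (ii) holds because $r_2=r_1-h_u$.

*Case 2: $v$ is wide and $F=\{f\}$.* Starting from $F_0=F$, add the items of $D+v$ one at a time to obtain $F_1,F_2,\dots$. The last set is not a stack. Let $i$ be the first index such that $F_i$ is not a stack or $N'\cup F_i$ is not 2-packable. If $F_i$ is a stack, (a) applies. Otherwise $i\ge1$, and the last added item $u$ satisfies $h_u>r(F_{i-1})$. Apply Proposition 6 with $N=N'$, $D_1=F_{i-1}$ and $D_2=D+v$.

*Case 3: $v$ is narrow.* Let $N=N'+v$ and $\eta_2=\eta_2(N)$. Starting from $F_0=F$, add the items of $D$ one at a time. Let $i$ be the first index such that $F_i$ is not a stack or $N\cup F_i$ is not 2-packable. It exists because the last set, $D\cup F$, has this property.

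If $F_i$ is a stack with $r(F_i)\ge\eta_2$, apply Proposition 7 with $D_1=D$ and $D_2=F_i$. If not, and $i\ge1$, apply Proposition 6 with $D_1=F_{i-1}$, $D_2=D$ and the last added item $u$. Condition (i) holds by the choice of $i$, and $r(F_{i-1})-h_u<\eta_2$ gives (ii).

It remains that $i=0$ and $r(F)<\eta_2\le1$. Then $F=\{f\}$, $1-h_f<\eta_2$, and $N+f$ is not 2-packable. If $N'+f$ is not 2-packable either, (a) applies. Otherwise use Proposition 8 if $r(D)<\eta_2$, and Proposition 7 with $D_1=\{f\}$ and $D_2=D$ if $r(D)\ge\eta_2$. □

**Proposition 10** $z_{\rm LP}^{\rm AW}\le3z^*$.

**Proof** For $\alpha\ge0$, let $\kappa_j(\alpha)=p_j/h_j-\alpha w_j$. Call $\alpha>0$ a *breakpoint* if $\kappa_j(\alpha)=0$ for some item, or $\kappa_i(\alpha)=\kappa_j(\alpha)$ for two distinct wide items. Both sides of the claimed inequality are continuous in the profits. After a small perturbation, we may therefore assume that there are finitely many breakpoints and that exactly one of these equations holds at each.

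For any other $\alpha>0$, list the wide items with $\kappa_j(\alpha)>0$ by decreasing $\kappa_j(\alpha)$. Let $D(\alpha)$ be the longest initial segment that is a stack. Let $F(\alpha)$ consist of the next item of the list, or be empty if there is none. Let $G(\alpha)$ consist of $D(\alpha)$ and the narrow items with $\kappa_j(\alpha)>0$. These sets change only at breakpoints, and they are empty for large $\alpha$.

We choose a multiplier $\alpha^*$, and write $G$, $D$ and $F$ for the sets just above $\alpha^*$. If $G(\alpha)$ is always 2-packable, let $\alpha^*=0$, and cover $G\cup F$ by two packings of $G$ and the packing $F$.

Otherwise choose a breakpoint $\alpha^*$ such that $G$ is 2-packable, but the set $T=G(\alpha)$ just below $\alpha^*$ is not. There are two possibilities.

- Some $\kappa_v$ vanishes at $\alpha^*$. Then $T=G+v$. If $v$ is wide, it joins the end of the list, so $F=\emptyset$ and $D+v$ is a stack. Proposition 9(b) applies.
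- Two consecutive items of the list change places. Since $T\ne G$, we have $F=\{f\}$, and $f$ is one of the two. If the other is its successor $v$, then $T=G+v$, and Proposition 9(b) applies. If it is its predecessor $e$, then $T=G-e+f$, because $G-e$ is 2-packable. Proposition 9(a) applies with $D_2=D-e+f$.

In both cases, a rich triple with items from $G\cup F\cup T$ covers $G\cup F$.

Let $(P_1,P_2,P_3)$ be the triple obtained. Put $\beta=\kappa_f(\alpha^*)\ge0$ if $F=\{f\}$, and $\beta=0$ otherwise. The triple is rich if $\alpha^*>0$, and $B(G\cup F)>1$ if $\beta>0$. Hence

$$\alpha^*\sum_{l=1}^3A(P_l)+\beta\sum_{l=1}^3B(P_l)\ge\alpha^*+\beta. \tag{11}$$

Define the reduced profits

$$\sigma_j=p_j-\alpha^*w_jh_j-\beta h_j\,\mathbb 1[j\text{ is wide}].$$

By continuity, $\sigma_j\ge0$ on $G\cup F$ and $\sigma_j\le0$ outside $G$. The entering item $v$, when there is one, has $\sigma_v=0$. Thus every item of the triple has nonnegative reduced profit.

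Weak duality with multipliers $\alpha^*$ and $\beta$ for (1) and (2) gives the first inequality below. The second follows from (11) and the fact that the triple covers $G$:

$$z_{\rm LP}^{\rm AW}\le\sum_{j\in G}\sigma_j+\alpha^*+\beta\le\sum_{l=1}^3\Big(\sum_{j\in P_l}\sigma_j+\alpha^*A(P_l)+\beta B(P_l)\Big)=\sum_{l=1}^3\sum_{j\in P_l}p_j.$$

Each $P_l$ is feasible for the 2DK, so the last sum is at most $3z^*$. □

Our main result follows.

**Theorem 11** *For the 2DK without rotation, with horizontal first-stage cuts and trimming, each of LM$^+$, ML$^+$, PU, SU and every complete cut-based model satisfies*

$$z^*\le z_{\rm LP}^{\rm model}\le z_{\rm LP}^{\rm AW}\le3z^*.$$

*Each of these models has integrality gap exactly 3.*

**Proof** The integer optimum of each model is at least $z^*$. Propositions 1 and 10 therefore give the inequalities and bound the gaps by 3. Examples 1 and 2 give the matching lower bounds. □

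In the examples, $K\ge2$ is an integer, dimensions are written as (width, height), and all profits and demands equal 1.

**Example 1** The plate is $(K,K)$, and the three item types are $(K,K)$, $(1,K)$ and $(K,1)$. Any two different items overlap in every placement, so each model has integer optimum 1.

Consider three two-staged cuttings: one item of type 1, $K$ items of type 2, and $K$ items of type 3. Their convex combination with weights $1-2/K$, $1/K$ and $1/K$ is $\boldsymbol\xi=(1-2/K,1,1)$, which respects the demands. Hence PU, SU and every complete cut-based model have LP-relaxation bound at least $3-2/K$.

This vector satisfies every linear inequality that is valid for all unconstrained two-staged patterns. No family of such inequalities can therefore improve the factor 3. The demand limits in the width patterns do matter here: in PM and SM, types 1 and 2 contribute at most 1 together, so both bounds are at most 2.

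**Example 2** The plate is $(3K,2K)$, and there are six item types, each of size $(K+1,K+1)$. Only one strip fits, and it holds two items, so $z^*=2$. All items are narrow, so (2) is void. The point

$$x_{11}=x_{44}=\frac K{K+1},\qquad x_{21}=x_{31}=x_{54}=x_{64}=\frac{K(2K-1)}{2(K+1)^2},$$

with all other variables zero, is feasible for the LP-relaxations of ML$^+$ and LM$^+$. Its value $6K^2/(K+1)^2$ tends to $3z^*$.

**Example 3** Inequality (2) cannot be replaced by its transpose, which limits the total width of the items taller than $H/2$. Let the plate be $(2K,3K)$, with six item types of size $(K+1,K+1)$ and one of size $(1,3K)$. At most two squares can be cut. A cutting that contains the last item has a single strip, and thus at most one square. Hence $z^*=2$. The LP with (1), the transposed inequality and the demand bounds has value $1+(6K^2-3K)/(K+1)^2$, which tends to $3.5z^*$.

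## 4 Conclusion

For the 2DK considered here, the best worst-case ratio that an LP bound can achieve from unconstrained patterns and the demand bounds is exactly 3. Two inequalities already attain it. This determines the integrality gap of PU, SU and all complete cut-based models, and shows that one additional row gives the level packing model the same guarantee.

These are worst-case statements, and the models may differ considerably on individual instances. Example 1 uses very thin items whose profits are unrelated to their areas. It remains to determine the gaps when profits equal areas or when rotation is allowed.
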